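# Limits of subgroup sampling for randomization procedures

Claude

*Autonomous unpublished manuscript*

We study how well a subgroup of $S_n$ can replace the whole group in a permutation test. The results are for large $n$ and subgroups not containing $A_n$. For each such subgroup there are data for which it misses an interval of probability greater than 0.022 in Pitman's permutation distribution. With high probability, $O(n)$ random permutations leave no such hole. For two-sample problems with a random labelling and a random split, we determine, exactly or asymptotically, the largest number of Monte Carlo draws whose variance a subgroup can match for every statistic. This number is at most $n(n-1)(n-2)(n-7)/24$, with equality when $n$ is a power of 2. The group $\mathrm{PSL}_3(q)$, of order about $n^4$, is worth exactly $n(n-1)(n-5)/6$ draws, and its covering radius is $n-4$. The statements about all subgroups use the classification of finite simple groups.

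*Keywords:* Covering radius, effective sample size, permutation group, permutation test

## 1. Introduction

This paper gives limits on the use of subgroups as systematic samples of permutations. Diaconis and Holmes (1994, Section 5.2) suggested enumerating a subgroup when $S_n$ is too large for a Gray code, in the hope of leaving smaller holes than Monte Carlo. Their example was $\mathrm{PSL}_3(p)$, acting on the $n=p^2+p+1$ points of a projective plane. They asked how regularly this group, and others from design theory, are placed in $S_n$.

Take $p=11$, so that there are 133 subjects and the group has $212\,427\,600$ elements. Suppose that 12 subjects are treated, 12 recover, and both sets are lines of the plane. Any two lines meet, so the group never produces the table in which no treated subject recovers. That table has permutation probability 0.305. Labelling the subjects at random protects against such coincidences, but there are then statistics for which the whole group is no more accurate than $374\,528$ independent permutations. We show that neither difficulty can be removed by changing the subgroup.

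Subgroup tests go back at least to Chung and Fraser (1958). Koning and Hemerik (2024) choose subgroups for power, and Bailey and Rowley (1987) treat the second moments needed for the analysis of variance. Subgroup tests have the correct level whatever the subgroup. Our concern is the approximation of the full permutation distribution.

Section 2 shows that every subgroup other than $A_n$ and $S_n$ leaves a hole of constant probability. Section 3 finds the best effective sample size under random labelling, for every large $n$. Section 4 finds the deepest holes of $\mathrm{PSL}_3(q)$ in the Hamming metric.

Throughout, $\mathcal G_n$ is the set of subgroups of $S_n$ not containing $A_n$, $p$ is a prime and $q$ is a prime power. The normal density and distribution function are $\phi$ and $\Phi$.

## 2. Holes in Pitman's distribution

### 2.1. *The size of a hole*

For $a,b\in\mathbb R^n$, Pitman's statistic is
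$$T(\pi)=\sum_i a_i b_{\pi(i)}.$$
For $X\subset S_n$, let $h(X)$ be the supremum of $P\{T(\pi)\in I\}$, with $\pi$ uniform on $S_n$, over all $a,b$ and all intervals $I$ containing no value $T(g)$, $g\in X$. Enlarging $X$ cannot increase $h$, and $h(\sigma X\tau)=h(X)$ for all $\sigma,\tau\in S_n$.

The event $T(\pi)\in I$ is decided by two quadratic inequalities in $2n+2$ parameters. These events therefore have Vapnik–Chervonenkis dimension $O(n)$ (Warren, 1968). By Haussler and Welzl (1987), for each $\epsilon>0$ a sample $X$ of $C_\epsilon n$ random permutations has $h(X)\le\epsilon$ with probability tending to one.

**Theorem 1** As $n\to\infty$,
$$\min_{G\in\mathcal G_n}h(G)\ \ge\ 1-\Phi(2)-o(1),\qquad 1-\Phi(2)=0.0227\ldots$$

### 2.2. *The groups to be considered*

A group is *$j$-homogeneous* if it is transitive on $j$-element subsets. We use the following consequences of the classification of finite simple groups and Kantor (1972); see Dixon and Mortimer (1996, Sections 7.7 and 9.4). Let $n$ be large and $G\in\mathcal G_n$.

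**(C1)** If $G$ is 2-homogeneous, then after relabelling it lies in one of these 2-transitive groups.

| Group | $n$ |
|---|---|
| $\mathrm{AGL}_d(p)$ | $p^d$ |
| $\mathrm{P\Gamma L}_d(q)$, $d\ge2$ | $(q^d-1)/(q-1)$ |
| $\mathrm{Sp}_{2r}(2)$ | $2^{2r-1}\pm2^{r-1}$ |
| $\mathrm{Aut}\,\mathrm{Sz}(q)$ | $q^2+1$ |
| $\mathrm{P\Gamma U}_3(q)$, $\mathrm{Aut}\,\mathrm{Ree}(q)$ | $q^3+1$ |

**(C2)** If $G$ is 3-homogeneous, it lies in $\mathrm{AGL}_d(2)$ or $\mathrm{P\Gamma L}_2(q)$.

**(C3)** $G$ is not 4-homogeneous.

The symplectic group acts on the quadratic forms of one type on $\mathbb F_2^{2r}$ that polarize to a given symplectic form.

### 2.3. *Proof of Theorem 1*

We use two standard limit theorems. If the scores are bounded and their empirical variances $s_a^2,s_b^2$ are bounded away from zero, then $(T-ET)/(\sqrt n\,s_as_b)$ converges to the standard normal, along with all its moments (Hoeffding, 1951). If $a,b$ are the indicators of sets $A,B$, then $T(\pi)=|\pi A\cap B|$ is hypergeometric. It is asymptotically normal if its variance tends to infinity, and asymptotically Poisson(1) if $|A||B|\sim n$ and $|A|,|B|=o(n)$.

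*Groups that are not 2-homogeneous.* The space $V$ of real vectors with sum zero has a proper non-zero $G$-invariant subspace $W$. If $G$ is intransitive, take the span of the centred indicator of an orbit. Otherwise an orbit on pairs is a regular graph, neither empty nor complete, and we take an eigenspace of its adjacency matrix on $V$.

For $a\in W$ and $b\in V\cap W^\perp$, the statistic vanishes on $G$. If $\pi$ does not preserve $W$, then $T(\pi)$ is a non-zero bilinear form in $(a,b)$. Choose $(a,b)$ outside the zero sets of these finitely many forms. Since $A_n$ is irreducible on $V$, the stabilizer of $W$ does not contain $A_n$, so it has index at least $n$. Thus one of the intervals $(0,\infty)$ and $(-\infty,0)$ has probability at least $(1-1/n)/2$.

By monotonicity it remains to treat the groups in (C1).

*$\mathrm{AGL}_d(p)$, $p$ odd.* Identify the points with $\mathbb F_n$. Let $a_x=\cos(2\pi\,\mathrm{Tr}(x)/p)$, and let $b$ be the quadratic character. For $g$ in the group, $\mathrm{Tr}(g^{-1}x)=\mathrm{Tr}(cx)+c'$ with $c\ne0$. So $T(g)$ is the real part of a Gauss sum times a root of unity, and $|T(g)|\le\sqrt n$. Both score vectors have mean zero, $s_a^2=1/2$ and $s_b^2\to1$. The interval $(\sqrt n,\infty)$ has limiting probability $1-\Phi(\sqrt2)$.

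*$\mathrm{AGL}_d(2)$ and $\mathrm{Sp}_{2r}(2)$.* In the first case let $A=B$ be a hyperplane. In the second let $A=B=\{Q:Q(v)=0\}$ for a fixed $v\ne0$; double counting gives $|A|\sim n/2$. In both cases $T$ takes at most three values on the group. For the symplectic group this is because it has three orbits on ordered pairs of non-zero vectors. By the normal limit, one of the complementary intervals has probability at least $1/4-o(1)$.

*$\mathrm{P\Gamma L}_d(q)$, $d\ge3$.* Let $A=B$ be a hyperplane, with $k<n/2$ points. Then $T(g)\ge\lambda=(q^{d-2}-1)/(q-1)$ on the group. If $d=3$, then $P\{T<\lambda\}=P\{T=0\}\to1/e$. If $d\ge4$, the identity $k(k-1)=\lambda(n-1)$ gives $\lambda<ET<\lambda+1$. The variance is at least $\lambda/4$, which tends to infinity, so $P\{T<\lambda\}\to1/2$.

*$\mathrm{P\Gamma L}_2(q)$.* Let $a=b$ be the quadratic character $\chi$ if $q$ is odd, and $(-1)^{\mathrm{Tr}(x)}$ if $q$ is even, with value zero at $\infty$. These scores are invariant under field automorphisms, so we need only consider $g(x)=(\alpha x+\beta)/(\gamma x+\delta)$. For odd $q$,
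$$T(g)=\sum_{x\in\mathbb F_q}\chi\{x(\alpha x+\beta)(\gamma x+\delta)\}.$$
If the polynomial is a constant times a square, it is $cx^2$ and the sum is $\pm(q-1)$. For even $q$, the sum $T(g)$ is $0$ or $\pm q$ when $\gamma=0$, and is plus or minus a Kloosterman sum otherwise. Apart from the listed values, Weil's bounds give $|T(g)|\le2\sqrt q$ (Lidl and Niederreiter, 1997, Chapter 5). The group therefore misses $(2\sqrt q,q-1)$, which has limiting probability $1-\Phi(2)$.

For each of the last three families we give sets $A,B$ in the Poisson range such that $|gA\cap B|$ is never 3. This gives a hole of limiting probability $1/(6e)>0.06$.

*Suzuki groups.* The group acts by collineations on an ovoid in projective 3-space, and no three points of the ovoid are collinear (Tits, 1960). Let $A=B$ be a plane section with $q+1$ points. Then $|gA\cap B|\in\{0,1,2,q+1\}$.

*Unitary groups.* The points are those of the projective curve $x^{q+1}+y^{q+1}+z^{q+1}=0$ over $\mathbb F_{q^2}$. Let $A$ be the section by a secant line. Fix $c\in\mathbb F_q\setminus\{0,-1\}$, and let $B$ consist of the $(q+1)^2$ points of the curve where $x^{q+1}-cy^{q+1}=0$. Each $gA$ is a secant section, and so has the form $\{su+tv\}$ with $(s:t)$ running over the projective line over $\mathbb F_q$. On this set the equation of $B$ is a binary quadratic form in $s,t$. It has $0$, $1$, $2$ or $q+1$ zeros.

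*Ree groups.* Here $q=3^{2r+1}$; put $\theta=3^{r+1}$. The group acts by collineations on an ovoid in projective 6-space (Tits, 1960). Set the first and third parameters in Tits's description equal to zero. Up to the order and signs of the coordinates, this shows that the ovoid contains the set $A$ of $q+1$ points
$$(s^{\theta+1},\,s^\theta t,\,st^\theta,\,t^{\theta+1},\,0,\,0,\,0).$$
The size of a random hyperplane section of the ovoid has mean asymptotic to $q^2$, and variance at most its mean. So there is a section $B$ with $|B|\sim q^2$.

Each $g^{-1}B$ is a hyperplane section, and it meets $A$ in the solutions of $(s^\theta,t^\theta)M(s,t)^{\mathsf T}=0$ for some $2\times2$ matrix $M$. Rank zero gives $q+1$ solutions, and rank one gives at most two. For rank two, the solutions are the fixed points of a $\theta$-semilinear bijection of the projective line. If there are at least three, that map is conjugate to $t\mapsto t^\theta$. Its fixed field is $\mathbb F_3$, so there are exactly four. ∎

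## 3. Effective sample size

### 3.1. *Random labelling*

The data in Theorem 1 depend on the group. We now fix the data and randomize the labelling.

Let $\Omega$ be the set of $m$-element subsets of the $n$ subjects, where $4\le m\le n/2$. These are the splits in a two-sample problem. We want the mean of a function $f$ on $\Omega$, such as the indicator that a statistic exceeds a given value. Take the observed split $x$ uniform on $\Omega$, as in a randomized experiment, and relabel $G$ by an independent uniform $\sigma\in S_n$. The subgroup then produces the splits $\sigma g\sigma^{-1}x$. With $y=\sigma^{-1}x$, which is uniform and independent of $\sigma$, the estimate is
$$\hat f=\frac1{|G|}\sum_{g\in G}f(\sigma gy).\tag{3.1}$$
It is unbiased. Define the *effective sample size*
$$N(G)=\inf_{f\text{ non-constant}}\frac{\operatorname{Var}f}{\operatorname{Var}\hat f}.$$
For $B$ independent draws, the corresponding ratio is $B$ for every $f$.

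Let $\omega_j$ be the number of orbits of $G$ on $j$-sets. Put $u_j=\omega_j-\omega_{j-1}$ and $D_j=\binom nj-\binom n{j-1}$, so that
$$D_2=\frac{n(n-3)}2,\quad D_3=\frac{n(n-1)(n-5)}6,\quad D_4=\frac{n(n-1)(n-2)(n-7)}{24}.$$
Under $S_n$, the space $L^2(\Omega)$ is the orthogonal sum of inequivalent, absolutely irreducible subspaces $V_0,\ldots,V_m$, with $\dim V_j=D_j$. The type of $V_j$ does not depend on $m$. The sum $V_0+\cdots+V_j$ consists of the polynomials of degree at most $j$ in the membership indicators (see Diaconis, 1988). Write $f_j$ for the component of $f$ in $V_j$. The following calculation is of a standard kind; the orbit count is that of Livingstone and Wagner (1965).

**Lemma 1** We have
$$\operatorname{Var}\hat f=\sum_{j=1}^m\frac{u_j}{D_j}\|f_j\|^2,\qquad N(G)=\min_{1\le j\le m}\frac{D_j}{u_j},\tag{3.2}$$
where $D_j/0=\infty$. Enlarging $G$ cannot decrease $N(G)$.

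*Proof* The invariant functions on $j$-sets form a space of dimension $\omega_j$. Hence the $G$-fixed subspace of $V_j$ has dimension $u_j$, and this cannot increase when $G$ is enlarged. Let $\Pi$ be the projection given by averaging over $G$. Then $\hat f=\Pi(f\circ\sigma)(y)$. By Schur's lemma, the average of the $S_n$-conjugates of $\Pi$ acts on $V_j$ as the scalar $u_j/D_j$. This gives (3.2). ∎

**Theorem 2** For large $n$, uniformly in $4\le m\le n/2$, the maximum of $N(G)$ over $\mathcal G_n$ is given by the first line of the table that applies.

| | Form of $n$ | Maximum | Attained by |
|---|---|---|---|
| 1 | $2^d$ | $D_4$ | $\mathrm{AGL}_d(2)$ |
| 2 | $p^\nu+1$ | $(1+o(1))\,\nu n^3/4$ | $\mathrm{P\Gamma L}_2(p^\nu)$ |
| 3 | $(q^d-1)/(q-1)$ with $d\ge3$, or $2^{2r-1}\pm2^{r-1}$ | $D_3$ | $\mathrm{PSL}_d(q)$ or $\mathrm{Sp}_{2r}(2)$ |
| 4 | $p^d$, $p$ odd | $(1+o(1))\,n^3/(6\lceil p/6\rceil)$ | $\mathrm{AGL}_d(p)$ |
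| 5 | any other | $D_2$ | $S_k\wr S_{n/k}$, $k\mid n$, $1<k<n$ |

Each group in the last column has the stated effective size even when an earlier line applies. In particular, $N(\mathrm{PSL}_3(q))=D_3$ for all large $q$.

### 3.2. *Counting orbits*

The main task is to show that for these groups the first non-zero $u_j$ gives the minimum in (3.2).

**Lemma 2** Let $G$ be one of the groups in lines 1–4. The following bounds hold uniformly as $n\to\infty$.

(a) If $\log^3n<j\le n/2$, then $u_j/D_j\le(1+o(1))/|G|$.

(b) For fixed $k\ge1$ and $k\le j\le n/2$, we have $u_j/D_j=O(\omega_kn^{-k}\log^{3k}n)$.

(c) The bound in (a) holds for all $5\le j\le n/2$ if $G=\mathrm{P\Gamma L}_2(q)$, and for all $3\le j\le n/2$ if $G=\mathrm{AGL}_1(p)$.

*Proof* Since $D_j=\binom nj(n-2j+1)/(n-j+1)$, we have $D_j\ge\binom nj/n$ throughout, and $D_j\ge\binom nj/2$ for $j\le\log^3n$. Let $F_j(g)$ be the number of $j$-sets fixed by $g$, and put $R_j=\sum_{g\ne1}F_j(g)$. Burnside's lemma gives
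$$\frac{u_j}{D_j}\le\frac1{|G|}\Bigl(1+\frac{R_j}{D_j}\Bigr).\tag{3.3}$$

(a) By Bochert's theorem, a non-identity element of a 2-transitive group in $\mathcal G_n$ moves at least $n/8$ points (Dixon and Mortimer, 1996, Section 5.4). Form a random set by including each point independently with probability $\alpha=j/n$. A cycle of length $\ell\ge2$ is wholly included or wholly excluded with probability
$$\alpha^\ell+(1-\alpha)^\ell\le\{\alpha^2+(1-\alpha)^2\}^{\ell/2}\le e^{-\alpha\ell/2}.$$
The set has size $j$ with probability at least $1/(n+1)$. Hence $F_j(g)\le(n+1)e^{-j/16}\binom nj$ for $g\ne1$. All the groups considered have $\log|G|=O(\log^2n)$, so $R_j=o(D_j)$.

(b) Every orbit on $j$-sets has a member containing one of $\omega_k$ representative $k$-sets. Thus
$$u_j\le\omega_j\le\omega_k\binom{n-k}{j-k}=\omega_k\binom nj\binom jk\Big/\binom nk .$$
This settles $j\le\log^3n$. For larger $j$, use (a) and $\omega_k\ge\binom nk/|G|$.

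(c) Let $r$ be 2 or 3. Suppose $g$ has at most $2n^{1/r}$ fixed points and all its other cycles have length at least $r$. The generating function $\sum_jF_j(g)z^j$ is the product of $1+z^\ell$ over the cycle lengths $\ell$. Putting $z=n^{-1/r}$ gives
$$F_j(g)\le e^3n^{j/r}.\tag{3.4}$$
An element of $\mathrm{P\Gamma L}_2(q)$ fixing three points is conjugate to a field automorphism. A non-identity element of $\mathrm{AGL}_1(p)$ fixes at most one point. So in both groups (3.4) holds with $r=2$ for all $g\ne1$, and with $r=3$ for all $g$ of odd prime order. Both groups have order $O(n^3\log n)$. For $7\le j\le\log^3n$ it follows that
$$R_j/D_j\le2e^3|G|(j/\sqrt n)^j=o(1).$$

In $\mathrm{AGL}_1(p)$, all non-trivial cycles of an element have the same length. For $3\le j\le6$, only the $O(n)$ elements of order at most 6 contribute to $R_j$. So $R_j=O(n^{1+j/2})=o(n^j)$.

Finally let $G=\mathrm{P\Gamma L}_2(p^\nu)$ and $j\in\{5,6\}$. Each involution swaps at least $n/4$ pairs. At most $2n$ involutions swap a given pair, because such an involution is determined by the image of a third point and a field automorphism of order at most 2. There are therefore $O(n^2)$ involutions. The stabilizer of a $j$-set has order at most $j!\,\nu$, and if it is non-trivial it contains an element of prime order. Hence
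$$R_j\le j!\,\nu\sum_{g\text{ of prime order}}F_j(g)=O\bigl\{(n^{2+j/2}+n^{3+j/3})\log^2n\bigr\}=o(n^j).$$
Now (3.3) completes the proof. ∎

### 3.3. *Proof of Theorem 2*

We first evaluate $N$ for the listed groups. Those in lines 1–4 have $u_1=u_2=0$.

*Line 1.* The group is 3-transitive. A 4-set is a plane or is affinely independent, and a 5-set is a plane with one further point or is affinely independent. So $u_3=0$, $u_4=1$ and $\omega_5=2$. Lemma 2(b) gives $u_j/D_j=o(n^{-4})$ for $j\ge5$, and hence $N=D_4$.

*Line 2.* Again $u_3=0$. Put $q=p^\nu$. By the cross-ratio, the orbits on 4-sets correspond to the orbits on $\mathbb F_q\setminus\{0,1\}$ of the stabilizer of $\{0,1,\infty\}$. This stabilizer has order $6\nu$, so Burnside's lemma gives $\omega_4=q/(6\nu)+O(\sqrt q)$. Thus $D_4/u_4\sim\nu n^3/4\sim|G|/4$. By Lemma 2(c) this is the minimum.

*Line 3.* For $d\ge3$, $\mathrm{PSL}_d(q)$ has two orbits on triples, collinear and non-collinear. It has at most $q$ orbits on collinear 4-sets and a bounded number on the other 4-sets. So $u_3=1$ and $\omega_4=O(\sqrt n)$.

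In $\mathrm{Sp}_{2r}(2)$, the stabilizer of a form $Q$ is its orthogonal group. The other forms of the same type are $Q+\langle v,\cdot\rangle$ with $v\ne0$ and $Q(v)=0$. Witt's theorem gives $\omega_3\le2$ and $\omega_4=O(1)$, and (C2) gives $u_3=1$.

In both cases Lemma 2(b) gives $u_j/D_j=o(n^{-3})$ for $j\ge4$, so $N=D_3$.

*Line 4.* The orbits on collinear triples correspond to the orbits on $\mathbb F_p\setminus\{0,1\}$ of the group generated by $t\mapsto1-t$ and $t\mapsto1/t$. By Burnside's lemma there are $\lceil p/6\rceil$ of these. If $d=1$, then $D_3/u_3\sim n^2\sim|G|$, and Lemma 2(c) gives $N\sim n^2$, as stated. If $d\ge2$, there is one further orbit on triples, so $u_3=\lceil p/6\rceil$. The orbit of an ordered quadruple is determined by its space of affine relations, a subspace of a three-dimensional space over $\mathbb F_p$. Hence $\omega_4=O(p^2)$. Since $p\le\sqrt n$, Lemma 2(b) gives $u_j/D_j=o(p/n^3)$ for $j\ge4$. Thus $N=D_3/\lceil p/6\rceil$.

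*Line 5.* The wreath product has $u_1=0$ and $u_2=1$. An orbit on $j$-sets is determined by a partition of $j$, so $u_j\le2^j$. The sequence $2^j/\binom nj$ is log-convex. Its maximum on $4\le j\le n/2$ is therefore at an endpoint, and is $O(n^{-4})$. So $u_j/D_j=O(n^{-3})$ for $j\ge4$, and plainly also for $j=3$. Thus $N=D_2$. An integer in line 5 is composite, so such a group exists.

Now let $G\in\mathcal G_n$ be arbitrary. If $G$ is not $k$-homogeneous, where $k\le4$, then $u_j\ge1$ for some $j\le k$. Consequently
$$N(G)\le D_k.\tag{3.5}$$
In line 1, apply (C3). In line 2, (C2) shows that either $G\subset\mathrm{P\Gamma L}_2(q)$ or $N(G)\le D_3<n^3/6$. In line 3, $G$ cannot be 3-homogeneous.

The degrees of the Suzuki, unitary and Ree groups are all one more than a prime power. So in line 4, (C1) shows that either $G\subset\mathrm{AGL}_d(p)$ or $N(G)\le D_2<n^2/2$. In line 5, $G$ cannot be 2-homogeneous. In each case, (3.5) and the monotonicity in Lemma 1 give the required upper bound. ∎

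*Remarks* 1. The integers in lines 1–4 have density zero. For almost all $n$, no group in $\mathcal G_n$ is worth $n^2/2$ draws.

2. Diaconis and Holmes also asked for Gray codes on subgroups that change few positions at each step. If $N(G)>D_2$, then (3.5), (C1) and Bochert's theorem show that any two elements of $G$ differ in at least $n/8$ positions.

### 3.4. *Fisher's exact test*

The exponents 3 and 4 already appear for an ordinary tail probability. Let $m=\lfloor n/2\rfloor$ and fix an $m$-set $B$. Let $Z(x)$ be $|x\cap B|$ standardized to mean 0 and variance 1.

**Corollary** Fix $t\notin\{0,\pm1,\pm\sqrt3\}$. For every $G\in\mathcal G_n$, the estimate (3.1) of $P\{Z>t\}$ has root mean square error at least
$$(1-o(1))\,\phi(t)\,|t^3-3t|\,n^{-2}.$$
The group $\mathrm{AGL}_d(2)$ attains this bound asymptotically. For $\mathrm{PSL}_3(q)$ the error is asymptotic to $\phi(t)|t^2-1|\,n^{-3/2}$.

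*Proof* Let $f=1\{Z>t\}$. Averaging a polynomial of degree at most $j$ over the stabilizer of $B$ gives a polynomial in $Z$ of degree at most $j$. So $f_j$ is the projection of $f$ on the $j$th orthogonal polynomial of $Z$. By convergence of moments, the monic orthogonal polynomials converge to the Hermite polynomials $H_j$. Since $\int_t^\infty H_j\phi=H_{j-1}(t)\phi(t)$,
$$\|f_j\|^2\to\phi(t)^2H_{j-1}(t)^2/j!.$$
These limits are positive for $1\le j\le4$. By (C3) and (3.2), the variance is at least $\min_{1\le j\le4}\|f_j\|^2/D_j$, which gives the lower bound. For the two named groups, Section 3.3 shows that all terms of (3.2) after the first non-zero one are together negligible. ∎

### 3.5. *Labellings chosen to suit the split*

Theorem 2 does not cover a user who picks a favourable $y$ in (3.1) and randomizes only $\sigma$. For balanced splits there is still a polynomial limit. The proof is a quantitative form of the reason that block-transitive 8-designs are trivial (Cameron and Praeger, 1993).

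**Proposition** There is a constant $c>0$ with the following property. Let $n$ be large, $m=\lfloor n/2\rfloor$ and $G\in\mathcal G_n$, and fix any $y$ in (3.1). Then some non-constant $f$ has $\operatorname{Var}\hat f\ge cn^{-8}\operatorname{Var}f$.

*Proof* Let $\rho$ be the density of the uniform law on $Gy$ relative to the uniform law on $\Omega$. Then $\hat f=\langle f\circ\sigma,\rho\rangle$, and the orthogonality relations give
$$\operatorname{Var}\hat f=\sum_{j\ge1}\|f_j\|^2\|\rho_j\|^2/D_j.$$
By (C3) there is a non-constant $G$-invariant function $v$ of degree at most 4. Subtract a constant so that $v(y)=0$. Then $v^2$ has degree at most 8 and vanishes on $Gy$, so
$$0=\langle v^2,\rho\rangle=Ev^2+\sum_{j=1}^8\langle v^2,\rho_j\rangle.$$
Hence $\sum_{j=1}^8\|\rho_j\|^2\ge(Ev^2)^2/Ev^4$. For degree at most 4, this ratio is bounded below by a positive absolute constant. This is hypercontractivity on balanced splits, which follows from the logarithmic Sobolev inequality of Lee and Yau (1998). Take $f\in V_j$, where $j\in\{1,\ldots,8\}$ maximizes $\|\rho_j\|$. ∎

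## 4. The covering radius of the projective group

### 4.1. *Holes in the Hamming metric*

The Hamming distance between two permutations is the number of points at which they differ. The *covering radius* of $X\subset S_n$ is the greatest distance from a permutation to $X$. Cameron and Wanless (2005) and Xia (2017) determined it for $\mathrm{PGL}_2(q)$, and Solé (2021) treats permutation designs. For the projective plane, double transitivity gives only the upper bound $n-2$.

**Theorem 3** Let $n=q^2+q+1$. For every $q$, some permutation agrees with each element of $\mathrm{PGL}_3(q)$ in at most four points. The covering radius is exactly $n-4$ for $\mathrm{PGL}_3(q)$ when $q\ge5$, and for $\mathrm{PSL}_3(q)$ when $q$ is sufficiently large.

For comparison, a random permutation agrees with a given one in at least five points with limiting probability $0.00365\ldots$. By a union bound, $\lceil300\,n\log n\rceil$ random permutations have covering radius at most $n-5$ with probability tending to one.

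### 4.2. *A permutation far from the group*

Identify the plane with $K^*/\mathbb F_q^*$, where $K=\mathbb F_{q^3}$, and let $\pi(x)=x^{-1}$. It is classical that $\pi$ takes collinear triples to non-collinear ones (see Jungnickel and Vedder, 1984). Indeed, write the triple as $x,y,x+y$. A linear relation over $\mathbb F_q$ among the inverses would give a non-zero polynomial of degree at most 2 with root $y/x$, but $y/x$ has degree 3.

Suppose that an invertible $\mathbb F_q$-linear map $L$ agrees with $\pi$ at five points. No three of these are collinear. So the quadratic forms vanishing at all five are the multiples of one form, which defines a non-singular conic. Parametrize this conic by $x(t)=x_0+x_1t+x_2t^2$, where $x_0,x_1,x_2$ is a basis of $K$ over $\mathbb F_q$.

Agreement at $x$ means $xL(x)\in\mathbb F_q$. The two coordinates of $xL(x)$ in $K/\mathbb F_q$ are quadratic forms vanishing at the five points, so they are multiples of the equation of the conic. Put $y(t)=Lx_0+(Lx_1)t+(Lx_2)t^2$. It follows that $x(t)y(t)$ is a quartic polynomial with coefficients in $\mathbb F_q$.

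This quartic has an irreducible factor over $\mathbb F_q$ whose degree is not divisible by 3. The factor remains irreducible over $K$, so it divides $x(t)$ or $y(t)$. The quotient has at most two coefficients, and their $\mathbb F_q$-span contains all three coefficients of $x(t)$ or $y(t)$. This is impossible, since each of these triples is a basis. The first assertion of Theorem 3 follows.

### 4.3. *Four agreements can always be found*

Let $\pi$ now be any permutation of the plane.

Suppose first that $\pi$ takes some collinear triple to a collinear triple. Since $n>2(q+1)$, there is a point $x$ off the first line with $\pi x$ off the second. A linear map can match the two triples and send a vector representing $x$ to any vector representing $\pi x$. Scaling the latter makes the determinant 1. This gives four agreements with an element of $\mathrm{PSL}_3(q)$.

From now on suppose that $\pi$ takes no collinear triple to a collinear triple. A *frame* is four points with no three collinear, and $\mathrm{PGL}_3(q)$ is transitive on ordered frames. Since $n>2(q+1)$, we can choose a triangle whose image is a triangle. Its sides, together with the preimages of the sides of its image, cover at most $6q-3$ points. For $q\ge5$ this is less than $n$. So some frame is mapped to a frame, which settles $\mathrm{PGL}_3(q)$. It also settles $\mathrm{PSL}_3(q)$ unless $3\mid q-1$, since otherwise the two groups coincide.

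For the remaining case we use the following theorem of Reiher *et al.* (2018). For each $\delta>0$ there is $\eta>0$ such that a sufficiently large 3-uniform hypergraph on $n$ vertices contains four vertices spanning four edges, provided that
$$\sum_a\#\{(y,z)\in Y_a\times Z_a:\{a,y,z\}\text{ is an edge}\}\ \ge\ \delta\sum_a|Y_a||Z_a|-\eta n^3\tag{4.1}$$
for all choices of vertex sets $Y_a,Z_a$.

Let $\chi$ be a cubic character of $\mathbb F_q$, with $\chi(0)=0$. Fix a representing vector for each point, and put
$$w(a,y,z)=\chi\{\det(\pi a,\pi y,\pi z)\}\,\overline{\chi\{\det(a,y,z)\}}.$$
This is symmetric because $\chi(-1)=1$. Take as edges the triples with $w=1$.

Let $C$ be the matrix with entries $\chi\{\det(s,t)\}$, where $s,t$ run over representatives of the points of a projective line. Since $\chi$ sums to zero over $\mathbb F_q^*$, we have $CC^*=qI$. Fix $a$, and send $y\ne a$ to the pair consisting of the line through $a,y$ and the line through $\pi a,\pi y$. By our assumption on $\pi$, this map is injective. Compute the two determinants in the quotient spaces by $a$ and by $\pi a$. This shows that the matrix $(w(a,y,z))_{y,z\ne a}$ is a principal submatrix of $\overline C\otimes C$, up to factors of modulus one on its rows and columns. Its operator norm is therefore at most $q$.

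For fixed $a$, only $O(qn)$ pairs $(y,z)$ have $w=0$. Also $1\{w=1\}=(|w|^2+w+\bar w)/3$. So each term on the left of (4.1) is at least $|Y_a||Z_a|/3-O(qn)$, and (4.1) holds with $\delta=1/3$ for large $q$.

We obtain four points with $w=1$ on all four triples. They form a frame, and so do their images. Let $v_i$ and $v_i'$ represent the points and their images, and take a linear map $L$ with $Lv_i=\lambda_iv_i'$. Multiplying over the four triples gives
$$(\det L)^4\prod\det(v_i,v_j,v_k)=(\lambda_1\lambda_2\lambda_3\lambda_4)^3\prod\det(v_i',v_j',v_k').$$
Applying $\chi$ gives $\chi(\det L)=1$. So $\det L$ is a cube, and $L$ represents an element of $\mathrm{PSL}_3(q)$. This completes the proof of Theorem 3. ∎

## 5. Conclusion

For large $n$, every subgroup other than $A_n$ and $S_n$ leaves a hole in Pitman's distribution that a Monte Carlo sample of linear size would fill. Under random labelling, its effective sample size is below $n^4/24$, and the best value depends on the arithmetic form of $n$. The group $\mathrm{PSL}_3(p)$ loses a factor of order $n$ against independent sampling.

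We have not determined the best constant in Theorem 1, where the weakest case is the projective line. Nor do we know whether the exponent 8 in Section 3.5 can be attained.
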